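\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{techlemma}{Lemma}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Fr}{\mathrm{F}}
\newcommand{\cT}{\mathcal T}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\gain}{gain}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{Effective Dimension Replaces Ambient Dimension in\\ Zeroth-Order Optimization under Decision-Dependent Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
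We seek an $\eps$-stationary point of a nonconvex function on $\R^d$ from function values with independent, zero-mean noise of bounded variance, whose law may depend on the query.
Hikima and Takeda proved that $O(d^2\eps^{-5})$ samples suffice when the gradient and the Hessian are Lipschitz, and Liu et al.\ later obtained $O(d^2\eps^{-9/2})$.
We show that, under the assumptions of Hikima and Takeda, $O(kq\,\eps^{-9/2})$ samples suffice in expectation, where $q\le k\le d$.
Up to an additive $\log\log(1/\eps)$, the number $k$ is the effective dimension of the Hessian at curvature level $\sqrt\eps$, and $q$ is the same quantity after a fixed quadratic is subtracted from the objective.
For Hessian eigenvalues decaying like $i^{-\alpha}$ with $\alpha>1$, this gives $O(\eps^{-9/2-1/\alpha})$ in every dimension.
A variant needs no knowledge of $k$ or $q$.
The proof rests on a dimension-free bound for the Taylor remainder along a Brownian path and on a coupling that makes decision-dependent noise nearly Gaussian.
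A simpler argument gives the analogous bound $O(kq\,\eps^{-6})$ when only the gradient is Lipschitz.
\end{abstract}

\section{Introduction}
Consider the problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^d}\ F(x):=\E_{\xi\sim D(x)}[f(x,\xi)],
\end{equation}
where $F$ may be nonconvex and the distribution $D(x)$ is unknown.
We are given a point $x_0$ and a number $\Delta\ge F(x_0)-\inf F$.
One \emph{sample} is one observation of $f(x,\xi)$ at a point $x$ of our choice, with a fresh $\xi\sim D(x)$.
The goal is a point $\hat x$ with $\E\|\nabla F(\hat x)\|^2\le\eps^2$.
This model covers performative prediction \cite{perdomo}, in which customers or classified agents react to the deployed decision.

Since two decisions cannot share a sample, a finite difference with radius $\mu$ multiplies the noise by $1/\mu$, and $\mu$ cannot be sent to zero.
Hikima and Takeda \cite{ht} analyzed this trade-off for several search directions.
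Their best bounds are $O(d^2\eps^{-6})$ for a Lipschitz gradient and $O(d^2\eps^{-5})$ when the Hessian is also Lipschitz.
Liu, Wan, Ye and Lui \cite{liu} lowered the second exponent to $9/2$.

The factor $d^2$ has two sources.
One factor $d$ arises because the radius is shrunk until the probe lies in the Euclidean ball where Taylor's theorem is accurate.
The other arises because the noise of the gradient estimator is measured in the Euclidean norm.
We ask whether these factors must be paid when $F$ is nearly flat, or nearly quadratic, in most directions.
Those directions are unknown and may change with $x$.

To state the answer, define for a symmetric matrix $A$ and a level $\lambda>0$
\[
\dim_\lambda(A):=\sum_{i=1}^d\min\{1,|\lambda_i(A)|/\lambda\}\le d .
\]
Let $k_\lambda$ be the largest value of $\dim_\lambda(\nabla^2F(x))$.
Let $q_\lambda\le k_\lambda$ be the same quantity after the best fixed quadratic is subtracted from $F$ (Section~\ref{sec:asm}).
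Our findings are as follows.
\begin{enumerate}
\item[(a)] If the gradient is $M$-Lipschitz and the Hessian is $H$-Lipschitz, then $O(kq\,\eps^{-9/2})$ samples suffice in expectation (Theorem~\ref{thm:main}, the main result). Here $\lambda=\sqrt{H\eps}$, $q=\max\{1,q_\lambda\}$ and $k=\min\{d,k_\lambda+O(\log\log(1/\eps))\}$.
\item[(b)] Without knowledge of $k$ or $q$, the bound $O(k^2\eps^{-9/2}+d\,\eps^{-3}\log^2(ek))$ is attainable (Theorem~\ref{thm:adaptive}).
\item[(c)] If only the gradient is Lipschitz, then $O(kq\,\eps^{-6})$ samples suffice, with $k=\max\{1,k_M\}$ and $q=\max\{1,q_M\}$ (Theorem~\ref{thm:grad}).
\end{enumerate}
These orders in $d$ and $\eps$ are never worse than those of \cite{ht,liu}.
They equal those of \cite{liu} when $k$ and $q$ are of order $d$.
In general, (a) and (c) are smaller by the factor $d^2/(kq)$, which can be arbitrarily large.

\subsection{Notation}
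We write $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_\op$, $\|\cdot\|_\Fr$, $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms.
For a tensor $\cT$ of order three, $\cT[v]$ is the matrix $(\sum_iv_i\cT_{ijl})_{j,l}$.
The vectors $u,u'$ are independent and $\mathcal N(0,I)$.
The heat semigroup is $P_tG(x):=\E\,G(x+\sqrt t\,u)$.
The letter $C$ denotes absolute constants that may change from line to line.

\section{Related work}
\subsection{Zeroth-order methods under decision-dependent noise}
Table~\ref{tab} lists the closest results, and \cite{ht} surveys earlier ones.
The exponent $9/2$ in \cite{liu} comes from the online-to-nonconvex conversion of \cite{cmo}.
Chayti, Mirrokni and Jaggi \cite{chayti} recover the rates of \cite{ht} with one probe per update.

\begin{table}[h]
\centering
\caption{Sample complexity with independent noise. Other problem constants are treated as fixed. The dimensions $q\le k\le d$ are as in (c) in the middle column and as in (a) in the last column.}\label{tab}
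\begin{tabular}{lll}
\toprule
& Lipschitz gradient & Lipschitz Hessian\\
\midrule
\cite{ht}, coordinate directions & $O(d^3\eps^{-6})$ & $O(d^{5/2}\eps^{-5})$\\
\cite{ht}, sphere or Gaussian directions & $O(d^2\eps^{-6})$ & $O(d^2\eps^{-5})$\\
\cite{liu} & $O(d^2\eps^{-6})$ & $O(d^2\eps^{-9/2})$\\
\cite{trace} & $O(k^3\eps^{-6})$ & --\\
\midrule
This paper & $O(kq\,\eps^{-6})$ & $O(kq\,\eps^{-9/2})$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Other related approaches}
\paragraph{Bounds that use the Hessian spectrum.}
It is known that a trace-type quantity can replace $d$ when values are exact or when two queries share a sample \cite{yue,malladi,peng}.
In those models the radius can be arbitrarily small, so the first factor $d$ above does not arise.
Noisy values are treated in \cite{trace} under the condition $\|\nabla^2F\|_*\le\tau$.
In our normalization, the bound there is $O(\tau\Delta\eps^{-2}(1+\tau^2\sigma^2\eps^{-4}))$, where $\sigma^2$ is the noise variance.
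Theorem~\ref{thm:grad} replaces one of these three factors $\tau=kM$ by $M$.
The sharp noisy rates in \cite{yu,hessdep} concern strongly convex objectives.
Up to a factor of two, $\dim_\lambda(A)$ is the effective dimension of $|A|$ used in kernel regression \cite{zhang}.

\paragraph{Ideas that we borrow.}
Fang, Lin and Zhang \cite{flz} analyze stochastic gradient descent through a dichotomy: either the iterates leave a small ball and the objective drops, or their average is nearly stationary.
We use this dichotomy, although our iterates need not stay in any small Euclidean ball.
Keeping the best of several trial points is standard in direct search \cite{bergou}.
Taking a step much shorter than the probe is the rescaled mutation of evolution strategies \cite{beyer}.
The probabilistic inequalities that we use are stated with their sources in Appendix~\ref{app}.

\section{Assumptions}\label{sec:asm}
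We use the three assumptions of \cite{ht}.
\begin{assumption}\label{a1}
$\E_{\xi\sim D(x)}[(f(x,\xi)-F(x))^2]\le\sigma^2$ for all $x$.
\end{assumption}
\begin{assumption}\label{a2}
$\|\nabla F(x)-\nabla F(y)\|\le M\|x-y\|$ for all $x,y$.
\end{assumption}
\begin{assumption}\label{a3}
$\|\nabla^2F(x)-\nabla^2F(y)\|_\op\le H\|x-y\|$ for all $x,y$.
\end{assumption}
Under Assumption~\ref{a2} the Hessian exists almost everywhere, and we set
\[
k_\lambda(F):=\esssup_x\dim_\lambda(\nabla^2F(x)),\qquad
q_\lambda(F):=\min_{A_0}\ \esssup_x\dim_\lambda(\nabla^2F(x)-A_0).
\]
The minimum is over symmetric $A_0$ with $\|A_0\|_\op\le M$.
Our algorithms do not use $A_0$.

\paragraph{Comparison with earlier assumptions.}
Since $q_\lambda\le k_\lambda\le d$ always holds, we assume nothing beyond \cite{ht}.
In particular, the noise may be heavy-tailed, and its law may vary arbitrarily (measurably) with $x$.
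The $\eps^{-9/2}$ bound of \cite{liu} does not use Assumption~\ref{a2}.
It requires instead that $F$ itself be globally Lipschitz, which we do not.

\section{Theoretical analysis}
Section~\ref{sec:basic} introduces the scalar estimate behind both of our gradient estimators.
Section~\ref{sec:grad} treats a Lipschitz gradient, and Section~\ref{sec:hess} proves the main theorem.
Section~\ref{sec:compare} compares the bounds on an example.

\subsection{Basic form of the estimators}\label{sec:basic}
Let $\tilde F(y)$ be the mean of $m$ fresh samples at $y$, and define
\[
\delta_\mu F(x,u):=\frac{F(x+\mu u)-F(x-\mu u)}{2\mu},\qquad
c_{\mu,m}(x,u):=\frac{\tilde F(x+\mu u)-\tilde F(x-\mu u)}{2\mu}.
\]
The estimate $c_{\mu,m}$ costs $2m$ samples. By Assumption~\ref{a1},
\begin{equation}\label{eq:c}
\E[c_{\mu,m}(x,u)\mid u]=\delta_\mu F(x,u),\qquad
\operatorname{Var}(c_{\mu,m}(x,u)\mid u)\le\frac{\sigma^2}{2m\mu^2}.
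\end{equation}
We also use the heat equation. For any $G$ with Lipschitz gradient,
\begin{equation}\label{eq:heat}
P_tG-G=\frac12\int_0^tP_{t'}(\tr\nabla^2G)\,dt'.
\end{equation}

\subsection{Objectives with Lipschitz gradient}\label{sec:grad}
\begin{lemma}\label{lem:smooth}
Suppose that $\nabla G$ is $M'$-Lipschitz and $\|\nabla^2G\|_*\le\tau$ almost everywhere. Then, for all $x$ and $\mu>0$,
\[
|P_{\mu^2}G(x)-G(x)|\le\frac{\tau\mu^2}2,\qquad
\E\big[(\delta_\mu G(x,u)-\nabla G(x)^\top u)^2\big]\le3M'\tau\mu^2.
\]
\end{lemma}
\begin{proof}
The first bound follows from \eqref{eq:heat}.
Thus $U:=P_{\mu^2}G-G$ is bounded by $\tau\mu^2/2$, and its gradient is $2M'$-Lipschitz.
Expanding $U(x+hv)-U(x-hv)$ for a unit vector $v$ gives $|\nabla U(x)^\top v|\le\tau\mu^2/(2h)+M'h$ for every $h>0$.
Hence $\|\nabla U(x)\|^2\le2M'\tau\mu^2$.
Since $\|\nabla^2G\|_\Fr^2\le M'\tau$, the Poincar\'e inequality (Lemma~\ref{t:gauss}) gives
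\[
\E\|\nabla G(x+\mu u)-\nabla G(x)\|^2\le\|\nabla U(x)\|^2+\mu^2M'\tau\le3M'\tau\mu^2 .
\]
The function $u\mapsto\delta_\mu G(x,u)-\nabla G(x)^\top u$ is odd, so it has mean zero.
Its gradient is $\frac12(\nabla G(x+\mu u)+\nabla G(x-\mu u))-\nabla G(x)$.
A second use of the Poincar\'e inequality proves the claim.
\end{proof}

With decision-dependent noise, the length of the usual estimator $c_{\mu,m}(x,u)u$ is correlated with its direction, so Lemma~\ref{lem:smooth} does not apply to the step.
We therefore take the length from an independent probe:
\begin{equation}\label{eq:alg1}
x_{t+1}:=x_t-\eta\,|c_{\mu,m}(x_t,u_t')|\,\sign\big(c_{\mu,m}(x_t,u_t)\big)\,u_t ,\qquad \sign(0):=1.
\end{equation}

\begin{theorem}\label{thm:grad}
Suppose that Assumptions~\ref{a1} and \ref{a2} hold and $\eps^2\le2M\Delta$.
Let $k\ge\max\{1,k_M(F)\}$ and $q\ge\max\{1,q_M(F)\}$. Set
\[
\eta=\frac1{18kM},\quad \mu^2=\frac{\eps^2}{2880\,qM^2},\quad
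m=1+\Big\lfloor\frac{120\sigma^2}{\mu^2\eps^2}\Big\rfloor,\quad
T=\Big\lceil\frac{144kM\Delta}{\eps^2}\Big\rceil .
\]
If $\hat x$ is drawn uniformly from the iterates $x_0,\dots,x_{T-1}$ of \eqref{eq:alg1}, then $\E\|\nabla F(\hat x)\|^2\le\eps^2$.
The number of samples is
\[
4mT=O\big(kq\,\sigma^2M^3\Delta\,\eps^{-6}+kM\Delta\,\eps^{-2}\big).
\]
\end{theorem}
\begin{proof}
Condition on $x=x_t$ and write $g=\nabla F(x)$, $c=c_{\mu,m}(x,u)$ and $c'=c_{\mu,m}(x,u')$.
Subtracting a quadratic from $F$ does not change $\delta_\mu F(x,u)-g^\top u$.
So we may apply Lemma~\ref{lem:smooth} to $F(x)-\frac12x^\top A_0x$, with $M'=2M$ and $\tau=2qM$.
Together with \eqref{eq:c}, this gives
\[
\E(c-g^\top u)^2\le\theta^2:=12qM^2\mu^2+\frac{\sigma^2}{2m\mu^2}\le\frac{\eps^2}{120},
\]
and the same bound holds for $c'$.

Let $\beta=\eta|c'|$, $\varsigma=\sign(c)$ and $a_0=\sqrt{2/\pi}$. For $\beta>0$,
\[
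F(x-\beta\varsigma u)=\tfrac12\big(F(x+\beta u)+F(x-\beta u)\big)-\beta\varsigma\,\delta_\beta F(x,u).
\]
Moreover, $\varsigma g^\top u\ge|g^\top u|-2|c-g^\top u|$.
Since $\beta$ is independent of $(u,c)$, Lemma~\ref{lem:smooth} for $F$ with $\tau=kM$ yields
\[
\E[F(x_{t+1})\mid\beta]\le F(x)-\beta(a_0\|g\|-2\theta)+\big(\tfrac k2+\sqrt{3k}\big)M\beta^2 .
\]
We have $\frac k2+\sqrt{3k}\le\frac94k$ and $\E c'^2\le2\|g\|^2+2\theta^2$.
Also $\big|\E|c'|-a_0\|g\|\big|\le\theta$, so
\[
\E|c'|\,(a_0\|g\|-2\theta)\ge a_0^2\|g\|^2-3a_0\theta\|g\|-2\theta^2\ge\tfrac12\|g\|^2-14\theta^2 .
\]
Therefore $\E F(x_{t+1})\le F(x)-\frac\eta4\|g\|^2+15\eta\theta^2$.
Summing over $t$ gives $\E\|\nabla F(\hat x)\|^2\le4\Delta/(\eta T)+60\theta^2\le\eps^2$.
\end{proof}

\subsection{Objectives with Lipschitz Hessian}\label{sec:hess}
In this section Assumptions~\ref{a1}--\ref{a3} hold and
\begin{equation}\label{eq:range}
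0<\eps\le\min\{M^2/H,\ (H\Delta^2)^{1/3}\}.
\end{equation}
Let $\Lambda$ be a sufficiently large absolute constant.
The constants $C$ never depend on $\Lambda$, whereas $O(\cdot)$ may.
We rescale the problem by
\[
C_*:=2(120\Lambda)^{3/2},\qquad \rho:=\sqrt{\frac{\eps}{C_*H}},\qquad \Phi(x):=\frac{F(\rho x)}{H\rho^3}.
\]
Then $\nabla^2\Phi$ is $1$-Lipschitz, and the goal becomes $\E\|\nabla\Phi\|^2\le C_*^2$.
The smoothness constant, the noise level and the initial gap become
\[
L:=\frac M{H\rho}\ge1,\qquad \bar\sigma:=\frac\sigma{H\rho^3},\qquad\bar\Delta:=\frac\Delta{H\rho^3}\ge1 .
\]
From now on $x_0$ is the rescaled initial point, and $c_{\mu,m}$ is formed from rescaled samples.
Note that $k_1(\Phi)=k_{H\rho}(F)$ and $q_1(\Phi)=q_{H\rho}(F)$.

\subsubsection{The quadratic model along a Brownian path}
For a symmetric matrix $A$, let $R(A)$ be obtained by clipping its eigenvalues to $[-1,1]$, and let $S(A):=A-R(A)$.
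Lemma~\ref{t:split} lists the properties of this splitting.

\begin{lemma}\label{lem:tensor}
Let $q\ge1$. Suppose that $\nabla^2G$ is bounded and $1$-Lipschitz, and that $\dim_1(\nabla^2G)\le q$ everywhere.
Then, at every point $y$, the tensor $\cT:=\nabla^3P_{1/q}G(y)$ satisfies $\E\|\cT[u]\|_\op^2\le Cq$.
\end{lemma}
\begin{proof}
We bound the three norms that appear in Lemma~\ref{t:latala}. Let $v$ be a unit vector.

\emph{Step 1.} The Hessian of $P_{1/q}G$ is $1$-Lipschitz, so $\|\cT[v]\|_\op\le1$.

\emph{Step 2.} By Taylor's theorem, $\nabla^2G(z)v=\nabla G(z+v)-\nabla G(z)+\varphi(z)$ with $\|\varphi\|\le\frac12$.
Since $\cT$ is symmetric, $\cT[v]$ is the Jacobian of $P_{1/q}(\nabla^2G\,v)$ at $y$.
By Lemma~\ref{t:split}, the matrix $\nabla^2G(z+v)-\nabla^2G(z)$ has nuclear norm at most $4q$.
Its operator norm is at most $1$, so its Frobenius norm is at most $2\sqrt q$.
By Lemma~\ref{t:gauss}(iii), the Jacobian of $P_{1/q}\varphi$ has Frobenius norm at most $\sqrt q/2$.
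Thus $\|\cT[v]\|_\Fr\le3\sqrt q$.

\emph{Step 3.} We show that $\|\cT\|_\Fr\le9q$.
Write $\cT=\mathcal S+\mathcal R$, where $\mathcal S[v]$ and $\mathcal R[v]$ are the derivatives at $y$, in direction $v$, of $P_{1/q}S(\nabla^2G)$ and $P_{1/q}R(\nabla^2G)$.
Lemmas~\ref{t:split} and \ref{t:gauss}(iii) give
\[
\|\mathcal S[v]\|_*\le2q,\qquad\|\mathcal R\|_\Fr\le q .
\]
For complex unit vectors the first bound holds with $2\sqrt2q$.
Hence the map $X\mapsto(\sum_{j,l}\mathcal S_{ijl}X_{jl})_i$ has norm at most $2\sqrt2q$ from $(\mathbb C^{d\times d},\|\cdot\|_\op)$ to $\mathbb C^d$.
Apply Lemma~\ref{t:groth} and put $\Omega=\operatorname{Re}(\Omega_1+\Omega_2)/2$.
This is a real positive semidefinite matrix of trace one, and
\[
\big(\tr(\mathcal S[v]X)\big)^2\le16q^2\tr(\Omega X^2)
\]
for all real unit $v$ and all real symmetric $X$.

Let $e_1,\dots,e_d$ be an orthonormal eigenbasis of $\Omega$ with eigenvalues $\omega_1\ge\dots\ge\omega_d$.
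Let $\Pi_i$ project onto the span of $e_i,\dots,e_d$.
Taking $v=e_i$ and $X=X_i:=\Pi_i\mathcal S[e_i]\Pi_i$ gives $\|X_i\|_\Fr^4\le16q^2\omega_i\|X_i\|_\Fr^2$.
Therefore $\sum_i\|X_i\|_\Fr^2\le16q^2$.
Every triple of indices has a smallest entry, so the symmetry of $\cT$ implies
\[
\|\cT\|_\Fr^2\le3\sum_i\|\Pi_i\cT[e_i]\Pi_i\|_\Fr^2\le3(4q+q)^2\le81q^2 .
\]

Lemma~\ref{t:latala} with $p=2q$ now gives $\E\|\cT[u]\|_\op\le C\sqrt q$.
By Step 1 and the Poincar\'e inequality, the variance of $\|\cT[u]\|_\op$ is at most one.
\end{proof}

For a base point $x$, define the quadratic model, its remainder and the size of the remainder by
\begin{gather*}
Q(z):=\nabla\Phi(x)^\top z+\tfrac12z^\top\nabla^2\Phi(x)z,\qquad r(z):=\Phi(x+z)-\Phi(x)-Q(z),\\
\cE(z):=|r(z)|+\|\nabla r(z)\|+\|\nabla^2r(z)\|_\op .
\end{gather*}
Since $\nabla^2r$ is $1$-Lipschitz, Taylor's theorem gives
\begin{equation}\label{eq:shift}
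\cE(z)\le C(1+\cE(w))\qquad\text{whenever }\|z-w\|\le4 .
\end{equation}

\begin{lemma}\label{lem:path}
Let $q\ge\max\{1,q_1(\Phi)\}$ and let $(B_t)$ be a standard Brownian motion in $\R^d$. For every base point $x$,
\[
\E\sup_{0\le t\le1/q}\cE(B_t)\le C .
\]
Moreover, for $\mu=q^{-1/2}$, the function $b(u):=\delta_\mu\Phi(x,u)-\nabla\Phi(x)^\top u$ satisfies $\E b^2\le\E\|\nabla b\|^2\le C$.
\end{lemma}
\begin{proof}
Subtract a quadratic from $\Phi$ to obtain a function $G$ as in Lemma~\ref{lem:tensor}.
It has the same remainder $r$. Put $t_0=1/q$.

\emph{Smoothing error.}
Let $0\le t\le2t_0$ and $U=P_tG-G$.
By Lemma~\ref{t:split}, $\tr\nabla^2G$ changes by at most $4q$ over a unit distance.
So \eqref{eq:heat} gives $|U(y\pm v)-U(y)|\le4$ for all $y$ and all unit $v$.
Since $\nabla^2U$ is $2$-Lipschitz, these two differences are within $\frac13$ of $\pm\nabla U(y)^\top v+\frac12v^\top\nabla^2U(y)v$.
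Subtracting and adding them, we get
\begin{equation}\label{eq:bias}
\|\nabla P_tG-\nabla G\|\le9,\qquad\|\nabla^2P_tG-\nabla^2G\|_\op\le9\qquad\text{everywhere.}
\end{equation}

\emph{Hessian.}
The process $Y_t:=\nabla^2P_{2t_0-t}G(x+B_t)$, $t\le t_0$, is a martingale.
By \eqref{eq:bias}, $\|\nabla^2r(B_t)\|_\op\le\|Y_t-Y_0\|_\op+18$.
Use Doob's inequality, then Lemma~\ref{t:gauss}(iv) for the map $u\mapsto\nabla^2P_{t_0}G(x+\sqrt{t_0}u)$, and then Lemma~\ref{lem:tensor}:
\[
\E\sup_{t\le t_0}\|Y_t-Y_0\|_\op^2\le4\,\E\|Y_{t_0}-Y_0\|_\op^2
\le\pi^2t_0\sup_y\E\|\nabla^3P_{t_0}G(y)[u']\|_\op^2\le C .
\]
Thus $Z:=1+\sup_{t\le t_0}\|\nabla^2r(B_t)\|_\op$ satisfies $\E Z^2\le C$.
By Lemma~\ref{t:split}, for $t\le t_0$,
\begin{equation}\label{eq:nuc}
\|\nabla^2r(B_t)\|_*\le2qZ,\qquad\|\nabla^2r(B_t)\|_\Fr^2\le2qZ^2 .
\end{equation}

\emph{Gradient.}
The process $N_t:=P_{t_0-t}\nabla r(B_t)$ is a martingale.
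The semigroup fixes affine functions, so \eqref{eq:bias} gives $\|N_t-\nabla r(B_t)\|\le9$. In particular $\|N_0\|\le9$.
By the Poincar\'e inequality and \eqref{eq:nuc}, $\E\|N_{t_0}-N_0\|^2\le2qt_0\,\E Z^2\le C$.
Doob's inequality then gives $\E\sup_{t\le t_0}\|\nabla r(B_t)\|^2\le C$.

\emph{Value.}
By It\^o's formula, $r(B_t)=\int_0^t\nabla r(B_{t'})^\top dB_{t'}+\frac12\int_0^t\tr\nabla^2r(B_{t'})\,dt'$.
The supremum of the absolute value of the first term has mean at most $C$, by Doob's inequality and the gradient bound.
By \eqref{eq:nuc}, the second term is at most $Z$ in absolute value.

Finally, $b$ is odd and $\nabla b(u)=\frac12(\nabla r(\mu u)+\nabla r(-\mu u))$.
The last claim follows from the Poincar\'e inequality and the gradient bound.
\end{proof}

\paragraph{Interpretation of Lemma~\ref{lem:path}.}
By time $1/q$ the path is at distance about $\sqrt{d/q}$ from $x$.
At that distance Taylor's theorem bounds the remainder only by $(d/q)^{3/2}$.
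The lemma shows that the remainder is in fact bounded along the path, and \eqref{eq:shift} extends this to a tube of constant radius around it.
This allows long probes.
It also allows the iterates to wander far, provided that they stay close to a Brownian path.

\subsubsection{The rounded gradient estimator}
Given $1\le q\le k$, set
\begin{equation}\label{eq:par}
J=\lceil\log_2(\Lambda L\sqrt k)\rceil,\qquad s=2^J,\qquad\mu=q^{-1/2},\qquad m=1+\lfloor q\bar\sigma^2/s^2\rfloor .
\end{equation}
We call the pair $(k,q)$ \emph{admissible} if, in addition,
\[
k\ge k_1(\Phi),\qquad q\ge q_1(\Phi),\qquad k\ge\min\{d,\log(2J+2)\}.
\]
Clip $c=c_{\mu,m}(y,u)$ to $[-s^2,s^2]$.
Then round the result at random, preserving its mean, to one of its two neighbors in the grid $\{\pm2^js:0\le j\le J\}$.
Call the outcome $\hat c(y,u)$. Our gradient estimator is $\hat c(y,u)\,u$.

The scalar $\hat c$ depends on $u$ through the law of the noise.
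The next lemma shows that $u$ can nevertheless be replaced, at a small cost, by a Gaussian vector independent of $\hat c$.
This vector is used only in the analysis.

\begin{lemma}\label{lem:couple}
Let $(k,q)$ be admissible, let $\|\nabla\Phi(y)\|\le s$, and write $\hat c=\hat c(y,u)$. Then
\[
\|\E[\hat c\,u]-\nabla\Phi(y)\|\le C,\qquad\E\hat c^2\le Cs^2 .
\]
On an extended probability space there is $\gamma\sim\mathcal N(0,I)$, independent of $\hat c$, such that
\[
\E\big[\hat c^2\|u-\gamma\|^2\big]\le Cks^2 .
\]
\end{lemma}
\begin{proof}
Put $g=\nabla\Phi(y)$ and $\delta(u)=\delta_\mu\Phi(y,u)=g^\top u+b(u)$, with $b$ as in Lemma~\ref{lem:path}.
By \eqref{eq:c}, $\operatorname{Var}(c\mid u)\le s^2$.

\emph{Bias.}
Clipping is $1$-Lipschitz and moves a number $a$ by at most $a^2/(4s^2)$.
Applying this with $a=c-b(u)$ gives
\[
\big|\E[\hat c\mid u]-g^\top u\big|\le|b(u)|+\frac{(g^\top u)^2+s^2}{4s^2}.
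\]
The right side has $L^2$ norm at most $C$, so Lemma~\ref{t:gauss}(iii) gives the first claim.

\emph{Second moment and entropy.}
Let $V(u)=\E[\hat c^2\mid u]$.
Since $s\le|\hat c|\le\max\{s,2|c|\}$, we have $s^2\le V\le W:=5s^2+4\delta^2$.
Lemma~\ref{lem:path} gives $\E W\le Cs^2$, which proves the second claim.
It also gives $\E\|\nabla\sqrt W\|^2\le4\,\E\|\nabla\delta\|^2\le Cs^2$.
By the logarithmic Sobolev inequality,
\begin{equation}\label{eq:ent}
\E[V\log(V/s^2)]\le\E[W\log(W/s^2)]\le Cs^2 .
\end{equation}

\emph{Coupling when $k\ge d$.}
Take $\gamma$ independent of $(u,\hat c)$.
Use Young's inequality $aa'\le a\log a+e^{a'}$ with $a=V/s^2$ and $a'=\|u\|^2/(4d)$.
Since $\E e^{a'}\le\sqrt2$, \eqref{eq:ent} gives $\E[V\|u\|^2]\le Cds^2$.
Hence $\E[\hat c^2\|u-\gamma\|^2]=\E[V\|u\|^2]+d\,\E V\le Cks^2$.

\emph{Coupling when $k\ge\log(2J+2)$.}
For a grid point $a$, let $\pi_a(u)=\Pr(\hat c=a\mid u)$ and $p_a=\E\pi_a$. We ignore points with $p_a=0$.
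Given $\hat c=a$, the vector $u$ has density $\pi_a/p_a$ with respect to $\mathcal N(0,I)$.
Couple it to $\gamma$ by Lemma~\ref{t:gauss}(v).
The conditional law of $\gamma$ is $\mathcal N(0,I)$ for every $a$, so $\gamma$ is independent of $\hat c$.

The numbers $\omega_a=a^2p_a/\E V$ sum to one.
Since $a^2\pi_a\le V$ and $\E V\ge s^2$, we have $\pi_a/p_a\le V/(s^2\omega_a)$. Therefore
\[
\E[\hat c^2\|u-\gamma\|^2]\le2\sum_aa^2\,\E\Big[\pi_a\log\frac{\pi_a}{p_a}\Big]
\le2\,\E\Big[V\log\frac V{s^2}\Big]+2\,\E V\sum_a\omega_a\log\frac1{\omega_a}.
\]
The grid has $2J+2$ points, so the last sum is at most $\log(2J+2)\le k$. Now use \eqref{eq:ent}.
\end{proof}

\subsubsection{Descent algorithm with the rounded estimator}
Each round of Algorithm~\ref{alg} runs a short stochastic gradient loop.
It records the average of the loop as a possible output, and it tries to make progress by doubling one of the loop's displacements.

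\begin{algorithm}[h]
\caption{One trial with parameters $(k,q)$}\label{alg}
\begin{algorithmic}[1]
\State Use \eqref{eq:par} and set $n=\lceil ks^2\rceil$, $\eta=1/(\Lambda n)$, $K=\lceil20\bar\Delta\rceil$, $m'=1+\lfloor4800\bar\sigma^2\rfloor$
\For{$i=0,\dots,K-1$}
\State $z_0\gets0$
\For{$t=0,\dots,n-1$}
\State Draw $u_t\sim\mathcal N(0,I)$ and set $z_{t+1}\gets z_t-\eta\,\hat c(x_i+z_t,u_t)\,u_t$
\EndFor
\State $\bar x_i\gets x_i+\frac1n\sum_{t<n}z_t$
\State Draw $\iota$ uniformly from $\{0,\dots,n-1\}$ and draw $u\sim\mathcal N(0,I)$
\State Average $m'$ samples at each of the candidates $x_i$, $x_i+2z_\iota$ and $x_i+k^{-1/2}u$
\State Let $x_{i+1}$ be the candidate with the smallest average
\EndFor
\State \textbf{Output:} one of $\bar x_0,\dots,\bar x_{K-1}$, chosen uniformly
\end{algorithmic}
\end{algorithm}

For a round that starts at $x$, let $\bar x$ be the recorded average and define
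\[
\gain(x):=\Phi(x)-\E\min\{\Phi(x),\ \Phi(x+2z_\iota),\ \Phi(x+k^{-1/2}u)\}\ge0 .
\]

\begin{lemma}\label{lem:round}
If $(k,q)$ is admissible, then $\Pr(\|\nabla\Phi(\bar x)\|>3\Lambda)\le\frac1{10}+\gain(x)$ for every $x$.
\end{lemma}
\begin{proof}
Let $g=\nabla\Phi(x)$ and $A=\nabla^2\Phi(x)$.

\emph{Step 1: a large gradient.}
Suppose that $\|g\|>s/2$, and put $\beta=k^{-1/2}$.
Lemma~\ref{lem:smooth} applies to $\Phi$ with $M'=L$ and $\tau=kL$.
By the symmetry of $u$,
\begin{align*}
2\gain(x)&\ge\Phi(x)-\E\min_\pm\Phi(x\pm\beta u)
=\Phi(x)-P_{\beta^2}\Phi(x)+\beta\,\E|\delta_\beta\Phi(x,u)|\\
&\ge\sqrt{2/\pi}\,\beta\|g\|-\tfrac94L\ \ge\ \big(\Lambda/\sqrt{2\pi}-\tfrac94\big)L\ \ge\ 2 .
\end{align*}
The claim is then trivial. From now on $\|g\|\le s/2$.

\emph{Step 2: decomposition of the iterates.}
Let $\Pi$ be the orthogonal projection onto the span of $g$ and the range of $S(A)$.
Put $\Pi^\perp=I-\Pi$ and $R=R(A)$. Then
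\begin{equation}\label{eq:proj}
\operatorname{rank}\Pi\le2k,\qquad\Pi^\perp g=0,\qquad A\Pi^\perp=R\Pi^\perp,\qquad\|R\|_\op\le1,\qquad\|R\|_*\le k .
\end{equation}
Write $\hat c_t=\hat c(x+z_t,u_t)$.
We construct vectors $\gamma_t$ and a stopping time $\nu$ recursively. Set
\[
w_t:=-\eta\sum_{j<t}\hat c_j\gamma_j,\qquad v_t:=z_t-\Pi^\perp w_t .
\]
Let $\nu$ be the first $t$ at which $t=n$, or $\|v_t\|>1$, or $\|\nabla\Phi(x+z_t)\|>s$.
Let $\cF_t$ be the history before step $t$, including $\gamma_0,\dots,\gamma_{t-1}$.
For $t<\nu$, take $\gamma_t$ from Lemma~\ref{lem:couple}, applied conditionally on $\cF_t$.
The coupling can be chosen measurably in the base point \cite[Corollary 5.22]{villani}.

For $t<\nu$ we have $v_{t+1}=v_t-\eta h_t$, where $h_t:=\hat c_t(u_t-\gamma_t)+\hat c_t\Pi\gamma_t$.
By Lemma~\ref{lem:couple} and \eqref{eq:proj},
\begin{equation}\label{eq:h}
\big\|\E[h_t\mid\cF_t]-\nabla\Phi(x+z_t)\big\|\le C,\qquad\E[\|h_t\|^2\mid\cF_t]\le Cks^2 .
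\end{equation}
Put $\zeta_t=h_t-\E[h_t\mid\cF_t]$ and $\Theta=\eta^2\sum_{t<\nu}\hat c_t^2$.

\emph{Step 3: a good event.}
We have $\eta^2nks^2\le\Lambda^{-2}$, and $\|v_t\|\le1$ for $t<\nu$.
By Lemma~\ref{lem:couple}, \eqref{eq:h} and the orthogonality of martingale increments, each of
\[
k\Theta,\qquad\eta^2\sum_{t<\nu}\|h_t\|^2,\qquad\Big\|\eta\sum_{t<\nu}\zeta_t\Big\|^2,\qquad\Big(\eta\sum_{t<\nu}\zeta_t^\top v_t\Big)^2
\]
has mean at most $C\Lambda^{-2}$.
For a fixed matrix $N$, Doob's inequality gives $\E\max_{t\le\nu}\|Nw_t\|^2\le4\|N\|_\Fr^2\,\E\Theta$.
By \eqref{eq:proj}, this is at most $C\Lambda^{-2}$ for $N=\Pi$ and for $N=|R|^{1/2}\Pi^\perp$.

Next fix deterministic weights $\alpha_j\in[0,2]$, and let $w_t^\alpha=-\eta\sum_{j<t}\alpha_j\hat c_j\gamma_j$ for $t\le\nu$.
Given $\cF_j$ and $\hat c_j$, the $j$th increment has law $\mathcal N(0,(\eta\alpha_j\hat c_j)^2I)$.
Join consecutive values by independent Brownian bridges of durations $(\eta\alpha_j\hat c_j)^2$, and continue with an independent Brownian motion after step $\nu$.
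Given the preceding history and its own duration, each piece is a Brownian motion.
The concatenation is therefore a standard Brownian motion, and it visits every $w^\alpha_t$ by time $4\Theta$.
Since $q\le k$, we have $\Pr(4\Theta>1/q)\le C\Lambda^{-2}$.

We apply Lemma~\ref{lem:path} to three such motions, with weights $\alpha_j=1$, $\alpha_j=2$ and $\alpha_j=(n-1-j)/n$.
When $\nu=n$, the third sequence ends at $\bar w:=\frac1n\sum_{t<n}w_t$.
By Markov's inequality there is an absolute constant $C_1$ such that, for all large $\Lambda$, the following hold together with probability at least $9/10$:
\begin{gather}
\eta^2\sum_{t<\nu}\|h_t\|^2\le\tfrac14,\qquad\Big\|\eta\sum_{t<\nu}\zeta_t\Big\|\le1,\qquad\Big|\eta\sum_{t<\nu}\zeta_t^\top v_t\Big|\le\tfrac18,\label{eq:g1}\\
\|\Pi w_t\|\le1,\qquad\||R|^{1/2}\Pi^\perp w_t\|\le1\qquad(t\le\nu),\label{eq:g2}\\
\cE(w_t),\ \cE(2w_t)\le C_1\quad(t\le\nu),\qquad\cE(\bar w)\le C_1\quad\text{if }\nu=n.\label{eq:g3}
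\end{gather}
We work on this event.

Let $t\le\nu$ satisfy $\|v_t\|\le1$.
Then $\|z_t-w_t\|=\|v_t-\Pi w_t\|\le2$, so \eqref{eq:shift} and \eqref{eq:g3} give
\begin{equation}\label{eq:model}
\cE(z_t)\le C,\qquad\cE(2z_t)\le C .
\end{equation}
By \eqref{eq:proj} and \eqref{eq:g2}, and since $s\ge\Lambda L$,
\[
\|\nabla\Phi(x+z_t)\|=\|g+Av_t+R\Pi^\perp w_t+\nabla r(z_t)\|\le s/2+L+1+C\le s .
\]
Consequently, either $\|v_\nu\|>1$, or $\nu=n$ and $\|v_n\|\le1$.
In both cases \eqref{eq:h} and \eqref{eq:model} give
\begin{equation}\label{eq:hq}
\|h_t-\zeta_t-\nabla Q(z_t)\|\le C\qquad(t<\nu).
\end{equation}

\emph{Step 4: if $\|v_\nu\|\le1$, the average is nearly stationary.}
Here $\nu=n$. Let $\bar z=\bar x-x$.
The map $\nabla Q$ is affine and $\frac1n\sum_{t<n}h_t=-\Lambda v_n$.
So \eqref{eq:g1} and \eqref{eq:hq} give $\|\nabla Q(\bar z)\|\le2\Lambda+C$.
Also $\|\bar z-\bar w\|\le2$, so $\|\nabla r(\bar z)\|\le C$ by \eqref{eq:shift} and \eqref{eq:g3}.
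Hence $\|\nabla\Phi(\bar x)\|\le2\Lambda+C\le3\Lambda$.

\emph{Step 5: if $\|v_\nu\|>1$, doubling makes progress.}
By \eqref{eq:g1} and \eqref{eq:hq},
\begin{equation}\label{eq:exit}
1<\|v_\nu\|^2=-2\eta\sum_{t<\nu}h_t^\top v_t+\eta^2\sum_{t<\nu}\|h_t\|^2
\le-2\eta\sum_{t<\nu}\nabla Q(z_t)^\top v_t+\frac C\Lambda+\frac12 .
\end{equation}
For $t<\nu$, \eqref{eq:proj} and \eqref{eq:g2} imply
\[
|\nabla Q(z_t)^\top\Pi^\perp w_t|=|(v_t+\Pi^\perp w_t)^\top R\,\Pi^\perp w_t|\le2 .
\]
The quadratic $Q$ satisfies $Q(2z)=2\nabla Q(z)^\top z$.
With \eqref{eq:model}, this gives $\Phi(x+2z_t)-\Phi(x)\le2\nabla Q(z_t)^\top v_t+C$.
Since $1/n=\Lambda\eta$, \eqref{eq:exit} yields
\[
\frac1n\sum_{t<n}\big(\Phi(x)-\Phi(x+2z_t)\big)_+\ \ge\ \frac1n\sum_{t<\nu}\big(\Phi(x)-\Phi(x+2z_t)\big)\ \ge\ \frac\Lambda2-C\ \ge\ 1 .
\]
The left side is always nonnegative, and its mean is at most $\gain(x)$.
So the probability that the good event holds and $\|v_\nu\|>1$ is at most $\gain(x)$.
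Together with Step 4, this proves the lemma.
\end{proof}

\begin{lemma}\label{lem:trial}
For any $1\le q\le k$, Algorithm~\ref{alg} uses $O(\bar\Delta(kq\bar\sigma^2+k^2L^2))$ samples.
If $(k,q)$ is admissible, its output $y$ satisfies $\|\nabla\Phi(y)\|\le3\Lambda$ with probability at least $4/5$.
\end{lemma}
\begin{proof}
The number of samples is $K(2nm+3m')$.
We have $nm\le2ks^2+2kq\bar\sigma^2$ and $s\le2\Lambda L\sqrt k$, which gives the first claim.

Among the three averages in a round, the largest absolute error has mean at most $\bar\sigma\sqrt{3/m'}\le\frac1{40}$.
Therefore $\E\Phi(x_{i+1})\le\E\Phi(x_i)-\E\gain(x_i)+\frac1{20}$.
All these expectations are finite because $\hat c$ is bounded.
Summing over $i$ gives $\frac1K\sum_i\E\gain(x_i)\le\bar\Delta/K+\frac1{20}\le\frac1{10}$.
Now apply Lemma~\ref{lem:round}.
\end{proof}

\subsubsection{Sample complexity}
To obtain a mean-square guarantee, we repeat trials until an output passes a test.
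The \emph{$j$th test with parameter $q$} at a point $y$ forms $2(j+3)$ independent copies of $c_{\mu,m}(y,u)$, each with its own direction, using $\mu=q^{-1/2}$ and $m=1+\lfloor q\bar\sigma^2\rfloor$.
It accepts if at least half of them have absolute value at most $14\Lambda$.

\begin{lemma}\label{lem:test}
Let $q\ge\max\{1,q_1(\Phi)\}$, $\Gamma=\|\nabla\Phi(y)\|$ and $\Gamma_0=(120\Lambda)^{3/2}$.
If $\Gamma\le3\Lambda$, the $j$th test accepts with probability at least $5/6$.
If $\Gamma\ge\Gamma_0$, it accepts with probability at most $2^{-j}\Gamma_0^2/\Gamma^2$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:path} and \eqref{eq:c}, one copy $c$ satisfies $\E(c-\nabla\Phi(y)^\top u)^2\le C\le\Lambda-1$.
If $\Gamma\le3\Lambda$, then $\E c^2\le16\Lambda^2$, so $\Pr(|c|>14\Lambda)\le\frac1{12}$.
Markov's inequality for the number of large copies gives the first claim.

Now let $\Gamma\ge\Gamma_0$.
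If $|c|\le14\Lambda$, then $|\nabla\Phi(y)^\top u|\le14\Lambda+\Gamma^{1/3}$ or $|c-\nabla\Phi(y)^\top u|>\Gamma^{1/3}$. Thus
\[
p:=\Pr(|c|\le14\Lambda)\le\frac{14\Lambda+\Gamma^{1/3}}\Gamma+\frac{\Lambda-1}{\Gamma^{2/3}}\le\frac{15\Lambda}{\Gamma^{2/3}}=\frac18\Big(\frac{\Gamma_0}\Gamma\Big)^{2/3}.
\]
The test accepts with probability at most $\binom{2(j+3)}{j+3}p^{j+3}\le(4p)^{j+3}\le2^{-j}\Gamma_0^2/\Gamma^2$.
\end{proof}

The complete method runs independent trials $j=1,2,\dots$ from $x_0$ and applies the $j$th test to the $j$th output.
It returns $\hat x=\rho y$ for the first accepted output $y$.
In terms of the original problem, define
\[
k_\eps^\star:=\min\Big\{d,\ k_{\sqrt{H\eps}}(F)+\log\log\frac{e^eM^2}{H\eps}\Big\},\qquad
q_\eps^\star:=\max\{1,q_{\sqrt{H\eps}}(F)\}.
\]
By \eqref{eq:range}, $1\le q_\eps^\star\le k_\eps^\star\le d$.

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{a1}--\ref{a3} and \eqref{eq:range} hold. Let $k\ge k^\star_\eps$ and $q^\star_\eps\le q\le k$.
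Run the trials with parameters $(\kappa k,\kappa q)$ and the tests with parameter $\kappa q$, where $\kappa$ is a sufficiently large absolute constant.
Then $\E\|\nabla F(\hat x)\|^2\le\eps^2$, and the expected number of samples is
\[
O\Big(kq\,\frac{\sigma^2H^{3/2}\Delta}{\eps^{9/2}}+k^2\,\frac{M^2\Delta}{H^{1/2}\eps^{5/2}}\Big),
\]
where the hidden constant is absolute.
\end{theorem}
\begin{proof}
We first check admissibility.
Since $H\rho=\sqrt{H\eps/C_*}$, we have $\dim_{H\rho}\le\sqrt{C_*}\dim_{\sqrt{H\eps}}$.
So $k_1(\Phi)\le\sqrt{C_*}\,k$ and $q_1(\Phi)\le\sqrt{C_*}\,q$.
If $k\ge d$, the last condition of admissibility is immediate.
Otherwise $k\ge\log\log(e^eM^2/(H\eps))$.
As $L^2=C_*M^2/(H\eps)$, the value of $J$ for the parameter $\kappa k$ then satisfies $\log(2J+2)=O(k+\log\kappa)$.
Hence $(\kappa k,\kappa q)$ is admissible for every $\kappa$ above an absolute constant.

By Lemmas~\ref{lem:trial} and \ref{lem:test}, each trial is accepted with probability at least $\frac45\cdot\frac56=\frac23$.
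So the method stops almost surely.
By the second part of Lemma~\ref{lem:test}, outputs of trial $j$ with gradient norm at least $\Gamma_0$ contribute at most $2^{-j}\Gamma_0^2$ to the mean square.
The accepted point $y$ therefore satisfies
\[
\E\|\nabla\Phi(y)\|^2\le\Gamma_0^2+\sum_{j\ge1}2^{-j}\Gamma_0^2\le C_*^2 .
\]
This gives $\E\|\nabla F(\hat x)\|^2\le\eps^2$, because $\nabla F(\rho y)=(\eps/C_*)\nabla\Phi(y)$.

Trial $j$ is reached with probability at most $3^{1-j}$, and its test costs $O(j(1+q\bar\sigma^2))$ samples.
The expected total is thus $O(\bar\Delta(kq\bar\sigma^2+k^2L^2))$.
It remains to substitute $\bar\Delta=O(\Delta H^{1/2}\eps^{-3/2})$, $\bar\sigma^2=O(\sigma^2H\eps^{-3})$ and $L^2=O(M^2/(H\eps))$.
\end{proof}

The effective dimensions need not be known in advance.

\begin{theorem}\label{thm:adaptive}
Suppose that Assumptions~\ref{a1}--\ref{a3} and \eqref{eq:range} hold.
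Run trial $j$ with parameters $(2^{j/2},2^{j/2})$ and run all tests with parameter $d$.
Then $\E\|\nabla F(\hat x)\|^2\le\eps^2$. With $k=k^\star_\eps$, the expected number of samples is
\[
O\Big(k^2\,\frac{\sigma^2H^{3/2}\Delta}{\eps^{9/2}}+k^2\,\frac{M^2\Delta}{H^{1/2}\eps^{5/2}}+d\log^2(ek)\,\frac{\sigma^2H}{\eps^3}\Big).
\]
\end{theorem}
\begin{proof}
Since $d\ge q_1(\Phi)$, Lemma~\ref{lem:test} applies to every test.
The mean-square bound in the previous proof used only that lemma, so it still holds.
That proof also shows that the parameters are admissible for all $j\ge j_0$, for some $j_0$ with $2^{j_0}=O(k^2)$.
Hence trial $j\ge j_0$ is reached with probability at most $3^{j_0-j}$.
Trial $j$ and its test cost $O(2^j\bar\Delta(\bar\sigma^2+L^2)+j(1+d\bar\sigma^2))$ samples.
Summing over $j$ gives an expected total of $O(2^{j_0}\bar\Delta(\bar\sigma^2+L^2)+j_0^2d\bar\sigma^2)$.
\end{proof}

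\subsection{Comparison with the dimension-dependent bounds}\label{sec:compare}
Suppose that an agent with features $a$, where $\|a\|\le1$, reacts to the score $a^\top x$.
Let $\psi_a(a^\top x)$ be the expected loss after this reaction, and consider an objective, bounded below, of the form
\[
F(x)=\tfrac12x^\top A_0x+\E_a[\psi_a(a^\top x)],\qquad|\psi_a''|\le1,\quad|\psi_a'''|\le1,\quad\|A_0\|_\op\le1 .
\]
We may take $M=2$ and $H=1$.
With $\Sigma=\E[aa^\top]$, we have $-\Sigma\preceq\nabla^2F-A_0\preceq\Sigma$.
Weyl's monotonicity principle gives $q_\lambda\le2\dim_\lambda(\Sigma)$, and the same bound holds for $k_\lambda$ when $A_0=0$.
For fixed $\sigma$ and $\Delta$, Theorem~\ref{thm:main} yields the following bounds, each in place of $O(d^2\eps^{-9/2})$.
\begin{itemize}
\item If $A_0=0$, then $\dim_\lambda(\Sigma)\le\tr\Sigma/\lambda\le1/\lambda$. So $O(\eps^{-11/2})$ samples suffice in every dimension.
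\item If moreover $\lambda_i(\Sigma)\le i^{-\alpha}$ for a fixed $\alpha>1$, then $\dim_\lambda(\Sigma)=O(\lambda^{-1/\alpha})$. So $O(\eps^{-9/2-1/\alpha})$ samples suffice in every dimension.
\item If $A_0$ is arbitrary, for example a ridge penalty, the Hessian may have trace of order $d$. Taking $k=d$ still gives $O(d\operatorname{rank}(\Sigma)\,\eps^{-9/2})$, and $O(d\,\eps^{-9/2-1/(2\alpha)})$ under the decay above.
\end{itemize}

\section{Conclusion}
Both factors of $d$ in the known sample complexity of problem \eqref{eq:problem} can be replaced by effective dimensions, without further assumptions and at the best known exponents of $\eps$.
The length of the probes is governed by the nonquadratic part of $F$, and the step size by its whole Hessian.

We have proved upper bounds only, and we have not optimized the constants.
The $\log\log$ term in $k^\star_\eps$ comes solely from the number of rounding levels in Lemma~\ref{lem:couple}, and we do not know whether it can be removed.
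It would also be interesting to know whether $kq$ can be lowered to $q^2$ in the leading term.

\begin{thebibliography}{99}
\small
\bibitem{bgl} D.~Bakry, I.~Gentil and M.~Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.
\bibitem{bergou} E.~H. Bergou, E.~Gorbunov and P.~Richt\'arik. Stochastic three points method for unconstrained smooth minimization. \emph{SIAM J. Optim.}, 30, 2020.
\bibitem{beyer} H.-G. Beyer. Mutate large, but inherit small! In \emph{Parallel Problem Solving from Nature V}, 1998.
\bibitem{chayti} E.~M. Chayti, A.~Mirrokni and M.~Jaggi. Partially informed stochastic optimization via zeroth-order residual tracking. arXiv:2610.13871, 2026.
\bibitem{cmo} A.~Cutkosky, H.~Mehta and F.~Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. In \emph{ICML}, 2023.
\bibitem{flz} C.~Fang, Z.~Lin and T.~Zhang. Sharp analysis for nonconvex SGD escaping from saddle points. In \emph{COLT}, 2019.
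\bibitem{haagerup} U.~Haagerup. The Grothendieck inequality for bilinear forms on $C^*$-algebras. \emph{Adv. Math.}, 56, 1985.
\bibitem{hessdep} Hessian-dependent sample complexity in zeroth-order stochastic optimization: suboptimality of convex-support sampling and optimal sample complexity. arXiv:2612.07429, 2026.
\bibitem{ht} Y.~Hikima and A.~Takeda. Zeroth-order gradient estimators under decision-dependent noise. arXiv:2510.24929, 2025.
\bibitem{latala} R.~Lata{\l}a. Estimates of moments and tails of Gaussian chaoses. \emph{Ann. Probab.}, 34:2315--2331, 2006.
\bibitem{liu} C.~Liu, Z.~Wan, H.~Ye and J.~C.~S. Lui. Stochastic non-smooth non-convex optimization with decision-dependent distributions. arXiv:2605.06549, 2026.
\bibitem{malladi} S.~Malladi et al. Fine-tuning language models with just forward passes. In \emph{NeurIPS}, 2023.
\bibitem{peng} Y.~Peng, Z.~Tang and W.~Jia. Lower bounds for smooth nonconvex zeroth-order optimization: the price of determinism under low curvature trace. arXiv:2610.27550, 2026.
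\bibitem{perdomo} J.~Perdomo, T.~Zrnic, C.~Mendler-D\"unner and M.~Hardt. Performative prediction. In \emph{ICML}, 2020.
\bibitem{pisier86} G.~Pisier. Probabilistic methods in the geometry of Banach spaces. In \emph{Probability and Analysis}, Lecture Notes in Math.\ 1206. Springer, 1986.
\bibitem{pisier12} G.~Pisier. Grothendieck's theorem, past and present. \emph{Bull. Amer. Math. Soc.}, 49:237--323, 2012.
\bibitem{trace} Revisiting the dimension dependence of zeroth-order optimization under Hessian trace-norm conditions. arXiv:2612.06907, 2026.
\bibitem{talagrand} M.~Talagrand. Transportation cost for Gaussian and other product measures. \emph{Geom. Funct. Anal.}, 6, 1996.
\bibitem{villani} C.~Villani. \emph{Optimal Transport: Old and New}. Springer, 2009.
\bibitem{yu} Q.~Yu, Y.~Wang, B.~Huang, Q.~Lei and J.~D. Lee. Stochastic zeroth-order optimization under strongly convexity and Lipschitz Hessian: minimax sample complexity. arXiv:2406.19617, 2024.
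\bibitem{yue} P.~Yue, L.~Yang, C.~Fang and Z.~Lin. Zeroth-order optimization with weak dimension dependency. In \emph{COLT}, 2023.
\bibitem{zhang} T.~Zhang. Learning bounds for kernel regression using effective data dimensionality. \emph{Neural Comput.}, 17, 2005.
\end{thebibliography}

\appendix
\section{Technical lemmas}\label{app}

\begin{techlemma}\label{t:split}
Let $A,A'$ be symmetric with $\dim_1(A),\dim_1(A')\le q$. Then $\operatorname{rank}S(A)\le q$, $\|R(A)\|_\Fr^2\le\|R(A)\|_*\le q$, and
\[
\|S(A)-S(A')\|_*\le2q\|A-A'\|_\op,\qquad\|A-A'\|_*\le2q(1+\|A-A'\|_\op).
\]
\end{techlemma}
\begin{proof}
The first two claims follow from the definitions.
Write $S,R,S',R'$ for the four parts.
We have $\tr(SR)=\|S\|_*\ge\tr(SR')$, and likewise $\tr(S'R')\ge\tr(S'R)$.
So $\tr((S-S')(R-R'))\ge0$.
Since $S-S'$ has rank at most $2q$,
\[
\|S-S'\|_*^2\le2q\|S-S'\|_\Fr^2\le2q\tr\big((S-S')(A-A')\big)\le2q\|S-S'\|_*\|A-A'\|_\op .
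\]
This proves the third claim. Adding $\|R-R'\|_*\le2q$ proves the last.
\end{proof}

\begin{techlemma}[Gaussian inequalities]\label{t:gauss}
In (i), (ii) and (iv), $\varphi$ is locally Lipschitz and square integrable under $\mathcal N(0,I)$.
\begin{enumerate}
\item[(i)] (Poincar\'e; see \cite{bgl}.) For $\varphi$ with values in a Euclidean space, $\E\|\varphi(u)-\E\varphi(u)\|^2\le\E\|\nabla\varphi(u)\|_\Fr^2$.
\item[(ii)] (Logarithmic Sobolev; see \cite{bgl}.) For real $\varphi$, $\E[\varphi^2\log(\varphi^2/\E\varphi^2)]\le2\,\E\|\nabla\varphi\|^2$.
\item[(iii)] (Bessel.) For square integrable $\varphi$ with values in a Euclidean space, $\sum_i\|\E[u_i\varphi(u)]\|^2\le\E\|\varphi(u)\|^2$. In particular, $\|\nabla P_t\varphi\|_\Fr\le t^{-1/2}\sup\|\varphi\|$ for bounded $\varphi$, because $\partial_iP_t\varphi(y)=t^{-1/2}\E[u_i\varphi(y+\sqrt tu)]$.
\item[(iv)] (Maurey--Pisier \cite[Theorem 2.2]{pisier86}.) For $\varphi$ with values in any finite-dimensional normed space $X$, $\E\|\varphi(u)-\E\varphi(u)\|_X^2\le\frac{\pi^2}4\E\|\nabla\varphi(u)[u']\|_X^2$.
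\item[(v)] (Talagrand \cite{talagrand}.) A random vector $y$ with density $\psi$ with respect to $\mathcal N(0,I)$ can be coupled with $\gamma\sim\mathcal N(0,I)$ so that $\E\|y-\gamma\|^2\le2\,\E[\psi(u)\log\psi(u)]$.
\end{enumerate}
\end{techlemma}

\begin{techlemma}[{Lata{\l}a \cite[Theorem 2]{latala}, for order three}]\label{t:latala}
For every symmetric tensor $\cT$ of order three and every $p\ge2$,
\[
\E\|\cT[u]\|_\op\le C\Big(p^{-1/2}\|\cT\|_\Fr+\sup_{\|v\|=1}\|\cT[v]\|_\Fr+p^{1/2}\sup_{\|v\|=1}\|\cT[v]\|_\op\Big).
\]
\end{techlemma}

\begin{techlemma}[{Noncommutative little Grothendieck inequality \cite{haagerup,pisier12}}]\label{t:groth}
Let $\mathcal U$ be a linear map from $(\mathbb C^{d\times d},\|\cdot\|_\op)$ to a Hilbert space.
There are Hermitian positive semidefinite matrices $\Omega_1,\Omega_2$ of trace one such that, for all $X$,
\[
\|\mathcal UX\|^2\le\|\mathcal U\|^2\big(\tr(\Omega_1X^*X)+\tr(\Omega_2XX^*)\big).
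\]
\end{techlemma}

\end{document}
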